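# Tight Complexity Bounds for the Minimal Residual Method on Strongly Monotone Hölder Continuous Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimal residual method solves $F(x)=0$ by repeatedly minimizing $\|F\|$ along the direction $-F(x)$. Itoh, Fukushima and Ibaraki proved that it converges for continuously differentiable strongly monotone mappings. This paper determines its worst-case complexity under Hölder continuity. Let $F$ have monotonicity modulus $\beta$, and Hölder exponent $\nu$ and constant $H$ at distances up to one. Let the line search be global and the initial residual at most $H$. Put $\kappa=(H/\beta)(H/\varepsilon)^{(1-\nu)/\nu}$, with $H/\beta$ and $H/\varepsilon$ sufficiently large. Up to factors depending only on $\nu$, the worst-case number of iterations to reach residual $\varepsilon$ is $\kappa^{2\nu/(3\nu-1)}$ for $1/3<\nu<1/2$, $\kappa^2\log^6\kappa$ for $\nu=1/2$, and $\kappa^2$ for $1/2<\nu<1$. These orders are attained in eight variables. For gradient mappings the order is $\kappa^{2\nu/(3\nu-1)}$ for all $1/3<\nu<1$, and it is attained in $O(\log\log\kappa)$ variables. Finally, for a strongly convex function of two variables with locally $1/3$-Hölder gradient, the method stops at a non-solution from an open set of initial points.

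## 1. Introduction

Equilibrium models often lead to equations $F(x)=0$ in which $F$ is monotone but is not a gradient. A method of steepest descent type then has no objective function for its line search. Hammond and Magnanti [8] choose the step by an orthogonality condition. Itoh, Fukushima and Ibaraki [10] minimize the residual $\|F\|$ instead, and prove global convergence for every continuously differentiable strongly monotone mapping [10, Theorem 2]. They give no rate.

It is natural to ask how far the smoothness assumption can be relaxed, and at what cost. The dual traffic model in [10] gives one reason to ask. It expresses flows as functions of costs, and the inverse of a delay proportional to the $q$-th power of the flow is only Hölder continuous with exponent $1/q$.

For linear equations the method goes back to Krasnosel'skii and Krein [11], and its linear rate for asymmetric positive definite matrices is classical [7]. The nonlinear extensions in [1,5] assume differentiability. Sharp bounds are known for exact line search on the objective function when the gradient is Lipschitz [6]. For Hölder gradients, complexity bounds have been obtained for universal methods [12] and for fixed steps [3,4]. Hoang [9] treats a dynamical systems method for monotone equations with Hölder exponent above $1/2$. The direct estimate for the residual line search also requires $\nu>1/2$, since a step of length $t$ gains a term of order $t$ and may lose one of order $t^{2\nu}$. We know of no earlier complexity bound for this line search under Hölder continuity alone.

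In this paper, we first prove upper bounds for all $1/3<\nu<1$. They rest on the fact that monotonicity controls the second differences of $F$ along a line.

Next, we prove matching lower bounds, which are our main results. For asymmetric problems, a construction in eight variables attains the upper bound for every such $\nu$, including the factor $\log^6\kappa$ at $\nu=1/2$. A different construction does the same for gradient mappings. One consequence is that, for $1/3<\nu<1/2$, the exact line search is slower than a suitable fixed step by a power of $1/\varepsilon$. This power tends to infinity as $\nu$ decreases to $1/3$.

Finally, we show by an explicit example that convergence can fail at $\nu=1/3$.

Throughout the paper, norms and inner products are Euclidean, $\mathbb C$ is identified with $\mathbb R^2$, $s_+=\max(s,0)$, and $\log$ has base two. The letters $c$ and $C$ denote positive constants that depend only on $\nu$ and may change from line to line.

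## 2. Minimal Residual Method

We consider mappings $F:\mathbb R^n\to\mathbb R^n$ such that

$$\langle F(x)-F(y),x-y\rangle\ge\beta\|x-y\|^2\quad\text{for all }x,y,\tag{2.1}$$

$$\|F(x)-F(y)\|\le H\|x-y\|^\nu\quad\text{whenever }\|x-y\|\le1,\tag{2.2}$$

where $\beta>0$. Then $H\ge\beta$, and $F$ has a unique zero $x^*$. We call $F$ *symmetric* if it is a gradient. The following is Algorithm 1 of [10], with the scaling matrix absorbed into $F$.

**Algorithm 1**

Step 0. Take a point $x^0$ and put $k:=0$.

Step 1. Stop if $F(x^k)=0$. Otherwise, let $\alpha_k$ minimize $\|F(x^k-\alpha F(x^k))\|$ over $\alpha\in\mathbb R$.

Step 2. Put $x^{k+1}:=x^k-\alpha_kF(x^k)$, increase $k$ by one, and go to Step 1. □

The minimization in Step 1 is global. By (2.1), the inner product $\langle F(x-\alpha F(x)),F(x)\rangle$ is at most $(1-\alpha\beta)\|F(x)\|^2$ for $\alpha>0$, and at least this number for $\alpha<0$. Hence minimizers exist and

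$$0\le\alpha_k\le2/\beta.\tag{2.3}$$

Until Section 6 we assume $1/3<\nu<1$. For $0<r\le H$, define the condition number at residual level $r$ by

$$\kappa(r)=\frac H\beta\Big(\frac Hr\Big)^{(1-\nu)/\nu}\ge1.$$

For $0<t\le1$ and $\kappa\ge1$, define $\psi$ and $\Phi$ by the following table.

| | $\psi(t)$ | $\Phi(\kappa)$ |
|---|---|---|
| $1/3<\nu<1/2$ | $t^{\nu/(1-\nu)}$ | $\kappa^{2\nu/(3\nu-1)}$ |
| $\nu=1/2$ | $t\log^3(2/t)$ | $\kappa^2\log^6(2\kappa)$ |
| $1/2<\nu<1$ | $t$ | $\kappa^2$ |

For symmetric problems we use $\psi_s(t)=t^{\nu/(1-\nu)}$ and $\Phi_s(\kappa)=\kappa^{2\nu/(3\nu-1)}$ on the whole range of $\nu$. Both pairs satisfy

$$\frac{\psi(t)^2}{t}\ge\frac c\kappa\ \Longrightarrow\ t\ge\frac{c'\kappa}{\Phi(\kappa)},\qquad\quad \frac{\psi(t)^2}{t}\le\frac C\kappa\ \Longrightarrow\ t\le\frac{C'\kappa}{\Phi(\kappa)}.\tag{2.4}$$

This is immediate for the powers. In the logarithmic case, the first hypothesis gives $t\ge c\kappa^{-2}$ and hence $\log(2/t)\le C\log(2\kappa)$. The second gives $t\le\min(1,C/\kappa)$ and hence $\log(2/t)\ge c\log(2\kappa)$. Substituting these bounds into the hypotheses yields (2.4).

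## 3. Upper Bounds

Given a point $x$ and a unit vector $e$, put

$$\Delta(t)=F(x)-F(x-te),\qquad a(t)=\langle\Delta(t),e\rangle,\qquad\delta(t)=\|\Delta(t)\|.$$

For a gradient, $\delta(t)$ is controlled by $a(t)$ through the known Hölder form of cocoercivity, stated as (3.2) below. A rotation shows that this fails for asymmetric mappings, but the corresponding estimate for second differences survives. The argument is a variant of the transportation formula and the Brøndsted–Rockafellar property for enlargements of monotone operators [2].

**Lemma 1.** Suppose that (2.1) and (2.2) hold with $H=1$. Then, for $0<t\le1$,

$$\|2\Delta(t/2)-\Delta(t)\|\le3\,(t\,a(t))^{\nu/(1+\nu)}.\tag{3.1}$$

If $F$ is symmetric, then also

$$\delta(t)\le2\,(t\,a(t))^{\nu/(1+\nu)}.\tag{3.2}$$

**Proof:** Put $s=(t\,a(t))^{1/(1+\nu)}$, so that $0<s\le t$. Let $h=te/2$, $z=x-h$ and

$$D=F(z+h)+F(z-h)-2F(z)=2\Delta(t/2)-\Delta(t).$$

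Add the monotonicity inequalities for the pairs $(z+p,z+h)$ and $(z+p,z-h)$. For $\|p\|\le1$ this gives

$$\langle D,p\rangle\le2\langle F(z+p)-F(z),p\rangle+\tfrac12t\,a(t)\le2\|p\|^{1+\nu}+\tfrac12s^{1+\nu}.$$

Maximizing over $\|p\|=s/2$ proves (3.1).

Now let $F=\nabla f$ and $y=x-te$. We have

$$f(x)+\langle F(x),y+p-x\rangle\le f(y+p)\le f(y)+\langle F(y),p\rangle+\|p\|^{1+\nu}$$

and $f(y)-f(x)\le\langle F(y),y-x\rangle$. Hence $\langle\Delta(t),p\rangle\le\|p\|^{1+\nu}+t\,a(t)$. Maximizing over $\|p\|=s$ proves (3.2). □

We pass from second to first differences by summing over dyadic scales, as in Marchaud's inequality.

**Lemma 2.** Suppose that (2.1) and (2.2) hold and that $0<r=\|F(x^k)\|\le H$. Then

$$\|F(x^{k+1})\|^2\le\Big(1-\frac c{\Phi(\kappa(r))}\Big)r^2.$$

If $F$ is symmetric, $\Phi$ may be replaced by $\Phi_s$.

**Proof:** Measure $F$ in units of $r$ and distance in units of $(r/H)^{1/\nu}\le1$. We may then assume $r=H=1$ and $\beta=1/\kappa$, where $\kappa=\kappa(r)$. Take $x=x^k$ and $e=F(x)$, and put

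$$\eta=1-\|F(x^{k+1})\|^2,\qquad t_0=\kappa\eta.$$

If $t_0\ge1$ we are done, because $\Phi(\kappa)$ and $\Phi_s(\kappa)$ are at least $\kappa$. Suppose that $t_0<1$.

Since $\|F(x-te)\|^2=1-2a(t)+\delta(t)^2$, the line search gives $2a(t)\le\delta(t)^2+\eta$. For $t\ge t_0$ we have $\eta\le t/\kappa\le a(t)$. Therefore

$$t/\kappa\le a(t)\le\delta(t)^2\qquad(t\ge t_0).\tag{3.3}$$

Put $w(t)=\delta(t)/t$ and $\theta=(1-\nu)/(1+\nu)$. For positive $t\in[t_0,1]$, (3.1) and (3.3) yield

$$w(t/2)\le w(t)+3t^{(2\nu-1)/(1+\nu)}w(t)^{1-\theta}.$$

By concavity of the $\theta$-th power,

$$w(t/2)^\theta\le w(t)^\theta+3t^{(2\nu-1)/(1+\nu)}.$$

As $w(1)\le1$, every $t=2^{-j}\in[t_0,1]$ satisfies

$$w(t)^\theta\le1+3\sum_{i=0}^{j-1}2^{i(1-2\nu)/(1+\nu)}.$$

In each of the three cases this gives $\delta(t)\le C\psi(t)$; note that $\theta=1/3$ when $\nu=1/2$. By (3.3) and (2.4), every such $t$ is at least $c\kappa/\Phi(\kappa)$. It follows that $t_0\ge c\kappa/(2\Phi(\kappa))$, as required.

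In the symmetric case, (3.2) and (3.3) give $\delta(t)\le C\psi_s(t)$ directly, and we conclude in the same way. □

**Theorem 1.** Let $1/3<\nu<1$. Suppose that (2.1) and (2.2) hold, $\|F(x^0)\|\le H$ and $0<\varepsilon<H$. Then Algorithm 1 attains $\|F(x^k)\|\le\varepsilon$ within $C\Phi(\kappa(\varepsilon))$ iterations. If $F$ is symmetric, $C\Phi_s(\kappa(\varepsilon))$ iterations suffice.

**Proof:** Let $i\ge0$ and $2^i\varepsilon<H$. By Lemma 2, at most $C\Phi(\kappa(2^i\varepsilon))$ iterates have residual in $(2^i\varepsilon,2^{i+1}\varepsilon]$. Since $\Phi(\kappa)/\kappa$ is nondecreasing, this number is at most $C2^{-i(1-\nu)/\nu}\Phi(\kappa(\varepsilon))$. Now sum over $i$. The same argument applies to $\Phi_s$. □

The iterates stay within distance $\|F(x^0)\|/\beta$ of $x^*$, and the proof uses (2.2) only within distance two of them. Thus the convergence theorem of [10] holds, from every initial point, for every strongly monotone mapping that is locally Hölder continuous with an exponent above $1/3$.

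## 4. Lower Bounds for Asymmetric Problems

In this section and the next, $\kappa$ stands for $\kappa(\varepsilon)$. The following lemma lets us work in convenient units and with nonsmooth mappings.

**Lemma 3.** Let $\hat F$ be strongly monotone with modulus $b$, and suppose that

$$\|\hat F(z)-\hat F(z')\|\le C_0\big(b\|z-z'\|+Q\|z-z'\|^\nu\big)\quad\text{for all }z,z'.\tag{4.1}$$

Let $z^0,\dots,z^N$ satisfy $1/2\le\|\hat F(z^k)\|\le3$, and let each $z^{k+1}$ be the only possible successor of $z^k$ in Algorithm 1. Assume that

$$H\ge2C_0\beta,\qquad H\ge13\varepsilon,\qquad(b\kappa)^\nu\ge8C_0Q.$$

Then there are a $C^\infty$ mapping $F$ on the same space satisfying (2.1) and (2.2), and a point $x^0$ with $\|F(x^0)\|\le H$, such that every run from $x^0$ has $\|F(x^k)\|>\varepsilon$ for $k\le N$. If $\hat F$ is symmetric, so is $F$.

**Proof:** Put $R=4\varepsilon b/\beta$ and $F(x)=4\varepsilon\hat F(x/R)$. Then (2.1) holds. The increment of $F$ over a distance $s\le1$ is at most

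$$C_0\beta s+4C_0Q(b\kappa)^{-\nu}Hs^\nu\le Hs^\nu.$$

The iterates from $Rz^0$ are $Rz^k$, and their residuals lie in $[2\varepsilon,12\varepsilon]$.

Convolution with a nonnegative mollifier preserves (2.1), (2.2) and symmetry, and the mollified mappings converge uniformly to $F$. By (2.3) their step lengths are bounded, and any limit of line search minimizers is a minimizer for $F$. By uniqueness and induction, their $k$-th iterates converge to $Rz^k$ for $k\le N$, however ties are resolved. A sufficiently fine mollification therefore has the required properties. □

**Theorem 2.** Let $1/3<\nu<1$. There are constants $c,C>0$ such that, whenever $H\ge C\max(\beta,\varepsilon)$, there exist a $C^\infty$ mapping $F:\mathbb R^8\to\mathbb R^8$ satisfying (2.1) and (2.2), and a point $x^0$ with $\|F(x^0)\|\le H$, for which every run of Algorithm 1 has

$$\|F(x^k)\|>\varepsilon\quad\text{for all }k\le c\,\Phi(\kappa).$$

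In the construction, six variables move around a fixed triangle. The use of a cycle to defeat an exact line search follows Powell [13]. At each vertex, rotations on all dyadic scales make the estimate of Lemma 2 sharp. The other two variables supply just enough decrease to make the next vertex the unique minimizer.

**Proof:** The parameters are a large number $K$, a small number $\vartheta$ and a small modulus $b$, chosen in this order.

*(a) A family of monotone mappings.* Fix an odd $C^\infty$ function $\chi$ such that $\chi(u)=u$ on $[0,1]$, $0\le\chi\le2$ on $[1,2]$, and $\chi=0$ on $[2,\infty)$. Let $p$ be any function with $|p|\le2$ whose derivative is Lipschitz and compactly supported. Put $I_p(u)=2\int_0^u|p''|$ and

$$M_p(u,v)=\big(p'(u)\chi(v)+I_p(u),\ -p(u)\chi'(v)+I_\chi(v)\big).$$

This mapping is bounded and Lipschitz. Almost everywhere, the symmetric part of its Jacobian is diagonal with nonnegative entries, so it is monotone. For $A,\lambda,\mu>0$, the mapping

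$$M_p[A,\lambda,\mu]=A\mu\,D\circ M_p\circ D,\qquad D=\operatorname{diag}(1/\lambda,1/\mu),$$

is also monotone. Its value at $(u,0)$ is

$$\big((A\mu/\lambda)I_p(u/\lambda),\ -A\,p(u/\lambda)\big).$$

We shall use $S=M_\chi[3,3,3]$ as a bounded substitute for a rotation. It equals $(v,-u)$ on $[-3,3]^2$.

*(b) Rotations on all scales.* For $j\ge2$ put

$$\lambda_j=2^{-j},\qquad A_j=\begin{cases}2^{-j\nu/(1-\nu)},&\nu\ne1/2,\\ j^22^{-j},&\nu=1/2,\end{cases}\qquad\mu_j=\vartheta A_j^{1/\nu}.$$

Let $p_0(u)=\sin\pi u$ for $|u|\le7/2$, extended continuously by constants. Define the monotone mapping

$$\Gamma=M_{p_0}[K,1,1/(8\pi K)]+\sum_{j\ge2}M_\chi[A_j,\lambda_j,\mu_j].$$

Since $\mu_j\le C\lambda_j$, the increment of the $j$-th term over a distance $s$ is at most $CA_j\min(1,s/\mu_j)$. We have $A_j=(\mu_j/\vartheta)^\nu$, and $\mu_{j+1}/\mu_j$ tends to a limit below one. Summing separately over $\mu_j\le s$ and $\mu_j>s$ shows that $\Gamma$ is globally $\nu$-Hölder, with a constant depending only on $\nu$, $K$ and $\vartheta$.

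For $|u|\le3$ we have

$$\Gamma(u,0)=\big(\gamma_0(u)+\gamma(u),\ -K\sin\pi u-P(u)\big),$$

where

$$\gamma_0(u)=\frac\pi4\int_0^u|\sin\pi s|\,ds,\qquad\gamma(u)=\sum_{j\ge2}\frac{A_j\mu_j}{\lambda_j}I_\chi(u/\lambda_j),\qquad P(u)=\sum_{j\ge2}A_j\chi(u/\lambda_j).$$

All three functions are odd and are nonnegative for $u\ge0$. For $u\ge1/2$, $P$ vanishes and $\gamma$ is constant.

The coefficient $A_j\mu_j/\lambda_j$ equals $\vartheta A_j^2$ if $\nu\neq1/2$, and $\vartheta j^64^{-j}$ if $\nu=1/2$. Since $\nu>1/3$, it follows that $\gamma$ is Lipschitz with constant $C\vartheta$. For $t>0$, only the terms with $\lambda_j<t$ contribute to $\gamma(t)$, whereas $P(t)\ge t\sum_{\lambda_j\ge t}A_j/\lambda_j$. Evaluating these sums gives

$$\gamma(t)\le C\vartheta\,\psi(t)^2,\qquad \sin^2\pi t+P(t)^2\ge c\,\psi(t)^2\qquad(0<t\le1/4),\tag{4.2}$$

with constants independent of $\vartheta$. For $\nu>1/2$, the sine term alone gives the second inequality.

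*(c) The mapping and its orbit.* Let $\sigma$ be the piecewise linear function through

$$(-1/2,-1),\quad(-1/4,0),\quad(0,0),\quad(1/10,1),$$

extended by constants. The variables are $z=(u,v,y)\in\mathbb R^3\times\mathbb R^3\times\mathbb C$, with indices $0,1,2$ taken modulo three. Define

$$\begin{aligned}
\hat F_{u_j}&=bu_j+(1-b-\gamma(1))\sigma(u_j)+\Gamma_1(u_j,v_j)+\tfrac12S_1(u_j,u_{j-1})+\tfrac12S_2(u_{j+1},u_j),\\
\hat F_{v_j}&=bv_j+\Gamma_2(u_j,v_j),\\
\hat F_y&=by+S(\omega y),
\end{aligned}$$

where $\omega=(2b-b^2-\eta)^{1/2}$ and $\eta\in(0,b]$ will be chosen below. For small $b$ and $\vartheta$, the mapping $\hat F(z)-bz$ is a sum of monotone, globally $\nu$-Hölder mappings. Thus $\hat F$ has modulus $b$ and satisfies (4.1) with $Q=1$ and $C_0$ independent of $b$ and $\eta$.

For $v=0$ and $u\in[-3,3]^3$ we can write

$$\hat F_{u_j}=g(u_j)+q(u_j)+\tfrac12(u_{j-1}-u_{j+1}),$$

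where

$$g=\gamma_0+\sigma,\qquad q(u)=bu+\gamma(u)-(b+\gamma(1))\sigma(u).$$

Here $g(0)=0$ and $g(\pm1)=\pm3/2$. The function $q$ vanishes at $0,\pm1$ and has Lipschitz constant at most $C(b+\vartheta)$.

Put $d=b-i\omega$, so that $|1-d|^2=1-\eta$. Define $z^k$ by

$$u^0=(0,-1,1),\qquad u^{k+1}_j=u^k_{j+1},\qquad v^k=0,\qquad y^k=(1-d)^k/d.$$

We find $\hat F_u(z^0)=(1,-2,1)=u^0-u^1$, $\hat F_v(z^k)=0$ and $\hat F_y(z^k)=dy^k$. By cyclic symmetry,

$$z^{k+1}=z^k-\hat F(z^k),\qquad\|\hat F(z^k)\|^2=6+(1-\eta)^k.$$

It remains to prove that the line search selects the step one.

*(d) The first six variables.* By symmetry it suffices to consider the ray

$$u(t)=(-t,\,2t-1,\,1-t),\qquad v=0.$$

Let $R(t)$ be the squared norm of $(\hat F_u,\hat F_v)$ on this ray. For $0\le t\le2$ we have $\hat F_u=B(t)+E(t)$, where $E_j(t)=q(u_j(t))$ and

$$B(t)=\big(g(-t)+1-\tfrac32t,\ \ g(2t-1)-\tfrac12,\ \ g(1-t)-\tfrac12+\tfrac32t\big).$$

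Since $\gamma_0(m+s)=m/2+O(s^2)$ at integers $m$,

$$\begin{aligned}
B(t)&=(1-\tfrac32t,\ -2,\ 1+\tfrac32t)+O(t^2)&&(t\downarrow0),\\
B(1-s)&=(-2+\tfrac32s,\ 1,\ 1-\tfrac32s+10s_+)+O(s^2)&&(s\to0).
\end{aligned}$$

Thus $\|B(t)\|^2=6+O(t^2)$ near zero, and for small $|s|$,

$$\|B(1-s)\|^2=6-9s+20s_++O(s^2)\ge6+8|s|.$$

On $[3/2,2]$ the first component of $B$ is at most $-11/4$, so $\|B\|^2>7$. These estimates cover neighborhoods of all zeros of $\sin\pi t$ in $[0,2]$. Hence we may fix $K\ge2$ so that

$$\|B(t)\|^2+\tfrac12K^2\sin^2\pi t\ge\begin{cases}6,&0\le t\le1/4,\\6+|1-t|,&1/4\le t\le2.\end{cases}\tag{4.3}$$

On $[0,2]$ we also have

$$\hat F_{v_0}^{\,2}\ge K^2\sin^2\pi t+P(t)^2,\qquad\|B+E\|^2\ge\|B\|^2-C\|E\|.$$

Since $E(1)=0$, we have $\|E(t)\|\le C(b+\vartheta)|1-t|$. On $[0,1/4]$, the definition of $q$ gives the exact formula

$$E(t)=(-bt-\gamma(t),\ 2bt,\ -bt).$$

Combining these facts with (4.2) and (4.3), we can fix $\vartheta$ so that, for all small $b$,

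$$R(t)-6\ge\begin{cases}c\,\psi(t)^2-Cbt,&0\le t\le1/4,\\ \tfrac12|1-t|,&1/4\le t\le2,\end{cases}\tag{4.4}$$

where $\psi(0)=0$.

Finally, $B(2)=(-4,2,1)$ has inner product $-7$ with $(1,-2,1)$. The block $(\hat F_u,\hat F_v)$ is monotone, so

$$\langle\hat F_u,(1,-2,1)\rangle\le-7+C(b+\vartheta)\qquad(t\ge2).$$

As $49/6>7$, we may assume that $\vartheta$ and $b$ are small enough to give $R(t)>7\ge\|\hat F(z^k)\|^2$ for $t\ge2$. No such step is a minimizer.

*(e) The line search.* Let $k\le1/(2\eta)$, so that $(1-\eta)^k\in[1/2,1]$. For $0\le t\le2$, the point $\omega(1-td)y^k$ lies in the square on which $S$ is linear. Since $|1-td|^2=1-2bt+(2b-\eta)t^2$, we obtain

$$\|\hat F(z^k-t\hat F(z^k))\|^2-\|\hat F(z^{k+1})\|^2=R(t)-6+(1-\eta)^k(1-t)\big(\eta(1+t)-2bt\big).$$

On $[1/4,2]$, (4.4) bounds this below by $(\frac12-4b)|1-t|$, which is positive for $t\ne1$. On $[0,1/4]$ it is at least

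$$c\,\psi(t)^2-Cbt+\eta/4.$$

By (2.4), the expression $c\,\psi(t)^2-Cbt$ can be negative only when $bt\le C/\Phi(1/b)$. We therefore choose $\eta=C_1/\Phi(1/b)$ with $C_1$ sufficiently large. Then $\eta\le b$ for small $b$, and $t=1$ is the unique minimizer.

Lemma 3, with $b=(8C_0)^{1/\nu}/\kappa$ and $N=\lfloor1/(2\eta)\rfloor$, completes the proof. □

It is instructive to compare this with a fixed step. The proof of [3, Theorem 3] uses only (2.1) and (2.2). In our notation it shows that, if $\|x^0-x^*\|\le1$, the step $1/(\beta\kappa^2)$ attains residual $\varepsilon$ in $O(\kappa^2\log(H/\varepsilon))$ iterations. Our initial points satisfy this condition when $\varepsilon\le\beta/13$. Hence the exact line search loses a power of $1/\varepsilon$ against the fixed step for $1/3<\nu<1/2$.

## 5. Lower Bounds for Symmetric Problems

The next theorem shows that, for $\nu<1/2$, symmetry does not improve the worst case when the dimension is unrestricted.

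**Theorem 3.** Let $1/3<\nu<1$. There are constants $c,C>0$ such that, whenever $H\ge C\max(\beta,\varepsilon)$, there exist a symmetric $C^\infty$ mapping $F:\mathbb R^n\to\mathbb R^n$ satisfying (2.1) and (2.2), and a point $x^0$ with $\|F(x^0)\|\le H$, for which every run of Algorithm 1 has

$$\|F(x^k)\|>\varepsilon\quad\text{for all }k\le c\,\kappa^{2\nu/(3\nu-1)}.$$

Here $n=2$ if $\nu\ge1/2$, and $n\le C\log\log\kappa$ otherwise.

This time all steps are short. One variable oscillates between two steep walls, which fixes the step length. For $\nu<1/2$ these walls grow too slowly to exclude long steps. We therefore add variables that move on circles of different sizes. The search line leaves each circle and meets a wall that excludes one range of step lengths.

**Proof:** Let $0<\alpha\le1/4$ and $Q=\alpha^{(1-3\nu)/2}$. We shall choose a small $\vartheta$ and then a large $K$, both independent of $\alpha$.

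*(a) Scales.* Put $\ell_0=1$. If $\nu\ge1/2$, put $J=0$. Otherwise, fix $\rho$ with $1<\rho<\nu/(1-2\nu)$, and put

$$\gamma=\rho(1-2\nu)/\nu<1,\qquad\ell_1=2,\qquad\ell_{j+1}=\ell_j^{\rho}\quad(j\ge1).$$

In this case let $J$ be the largest index with $\alpha\ell_J\le1$, so that $J\le C\log\log(1/\alpha)$. Define times, speeds and radii by

$$\tau_j=\alpha\ell_j,\qquad v_j=(\vartheta\alpha\ell_j^\gamma)^{1/2},\qquad a_j=v_j\tau_j,$$

where $v_0=(\vartheta\alpha)^{1/2}$ in both cases. The radii increase at least geometrically. Moreover,

$$\sum_{j=0}^Jv_j^2\le\sum_{j=0}^J\frac{v_j^2}{\tau_j}\le C\vartheta,\qquad v_j\le Qa_j^\nu.\tag{5.1}$$

The last inequality follows from $v_j^2\le\tau_j$ and $\tau_j\ge\alpha$.

*(b) The function.* The variables are $z=(x,y_0,y_1,\dots,y_J)\in\mathbb R^2\times\mathbb C^J$. Fix a smooth function $\Lambda$ with bounded first and second derivatives that equals $\ln x$ on $[1/2,1]$. Put $\zeta_0=-1$ and $d_0=2/\alpha$. For $1\le j\le J$ put

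$$\zeta_j=e^{i\ln(1-\alpha)/\tau_j},\qquad d_j=\frac{1-\zeta_j}\alpha,\qquad h_j(x)=\big(1+\tau_j(1-d_j)\big)a_je^{i\Lambda(x)/\tau_j}.$$

Since $2\alpha\le\tau_j\le1$, we have $1/2\le\tau_j|d_j|\le2$ and

$$|h_j|\le4a_j,\qquad|h_j'|\le Cv_j,\qquad|h_j''|\le Cv_j/\tau_j.\tag{5.2}$$

Let $R_0=a_0$ and $R_j=4a_j$ for $j\ge1$. Let $\Pi_j$ be the projection onto $\{|y|\le R_j\}$. Let $\varphi_0$ be a primitive of $(2/\alpha-1)\Pi_0$, and for $j\ge1$ put

$$\varphi_j(y)=\max_{|p|\le4v_j}\big\{\langle p,y\rangle-\tfrac12\tau_j|p|^2\big\},\qquad\text{so that }\nabla\varphi_j=\Pi_j/\tau_j.$$

Define

$$f_0(z)=\tfrac12\|z\|^2+\varphi_0(y_0)+\sum_{j=1}^J\big\{\varphi_j(y_j-h_j(x))+b_j\Lambda(x)\big\},$$

where

$$b_j=\frac{a_j^2}{\tau_j}\big\langle d_j-1,\ i(1+\tau_j(1-d_j))\big\rangle,\qquad|b_j|\le12v_j^2.$$

By (5.2) and the formula for $\varphi_j$ as a maximum, the $j$-th summand becomes convex when $C(v_j^2/\tau_j)x^2$ is added. By (5.1), $f_0$ is strongly convex with modulus $1/2$ for small $\vartheta$.

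The walls are

$$W_j(y)=KQ\,m_j\big((|y|-R_j)_+\big)\frac y{|y|},\qquad W_j(0)=0.$$

Here $m_0(s)=s^\nu$ if $\nu\ge1/2$. For $\nu<1/2$ we take

$$m_0(s)=\min(s^\nu,a_1^\nu),\qquad m_j(s)=\min(a_j^{\nu-1}s,\ s^\nu,\ a_{j+1}^\nu)\quad(j\ge1).$$

Each $W_j$ is the gradient of a convex radial function. Hence

$$\hat F(z)=\nabla f_0(z)+\big(0,W_0(y_0),\dots,W_J(y_J)\big)$$

is symmetric and has modulus $b=1/2$.

*(c) The Hölder constant.* Write $\nabla f_0(z)=z+(E_x,E_0,\dots,E_J)$. Thus $E_0=\varphi_0'(y_0)$ and

$$E_j=\Pi_j(y_j-h_j(x))/\tau_j\quad(j\ge1),\qquad E_x=\sum_{j=1}^J\big\{b_j\Lambda'(x)-\langle E_j,h_j'(x)\rangle\big\}.$$

Consider increments over a distance $s$. By (5.1), the increment of $E_j$ is at most

$$Cv_j\min(1,s/a_j)\le CQa_j^\nu\min(1,s/a_j).$$

These bounds sum to at most $CQs^\nu$. By (5.1) and (5.2), the increment of $E_x$ is then at most $C(s+Qs^\nu)$.

Each $m_j$ is concave and nondecreasing with $m_j(0)=0$. Separating the radial and angular changes shows that the increment of $W_j$ is at most $3KQm_j(s)$. The geometric growth of the radii gives $\sum_jm_j(s)\le Cs^\nu$. Thus (4.1) holds with $C_0$ independent of $\alpha$.

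*(d) The orbit.* Define $z^k$ by $x^k=(1-\alpha)^k$ and $y_j^k=a_j\zeta_j^k$. Let $k\le1/(2\alpha)$, so that $x^k\in[1/2,1]$. For $j\ge1$,

$$y_j^k-h_j(x^k)=\tau_j(d_j-1)y_j^k,$$

which has modulus at most $3a_j$. Hence $E_j=(d_j-1)y_j^k$ at $z^k$, and the same holds for $j=0$. The choice of $b_j$ gives $E_x=0$ there, and all walls vanish. Consequently

$$\hat F(z^k)=(x^k,d_0y_0^k,\dots,d_Jy_J^k),\qquad z^{k+1}=z^k-\alpha\hat F(z^k),$$

and $1/2\le\|\hat F(z^k)\|\le3$ for small $\vartheta$.

*(e) The line search.* By (2.3), it suffices to consider $z(t)=z^k-t\hat F(z^k)$ for $0\le t\le4$. On this segment, $y_j+E_j$ is bounded by $Cv_j$ and has Lipschitz constant $Cv_j/\tau_j$ in $t$. The term $E_x$ vanishes at $t=0$ and has Lipschitz constant $C\vartheta$.

By (5.1), the function $G(t)=\|\nabla f_0(z(t))\|^2$ therefore differs from $(1-t)^2(x^k)^2$ by a function with Lipschitz constant $C\vartheta$. Fix $\vartheta$ so small that $G$ is strictly decreasing on $[0,\alpha]$ and

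$$G(\alpha+u)\ge G(\alpha)-3u\qquad(0\le u\le4-\alpha).\tag{5.3}$$

For $t\le\alpha$ we have $|y_j(t)|\le a_j$, so the walls vanish. It remains to show that they add more than $3u$ to the squared residual at $t=\alpha+u$, for $u>0$.

Wherever $W_j\ne0$ we have $\langle y_j+E_j,W_j\rangle\ge0$. For $j\ge1$ this follows from $|y_j|>4a_j\ge|h_j|$. Hence the walls add at least $\sum_j|W_j|^2$. Also,

$$|y_0(t)|-R_0=2uv_0,\qquad |y_j(t)|-R_j\ge\tfrac12uv_j-5a_j\ge\tfrac14uv_j\quad(j\ge1,\ u\ge20\tau_j).\tag{5.4}$$

Suppose first that $\nu\ge1/2$. Then $|y_0+E_0|\ge2v_0$ and

$$|W_0|=K(4\vartheta)^{\nu/2}\alpha^{1/2}(u/\alpha)^\nu.$$

For $K\ge1$, the wall adds at least

$$4v_0|W_0|+|W_0|^2\ge cK\alpha\big\{(u/\alpha)^\nu+(u/\alpha)^{2\nu}\big\}\ge cKu.$$

Suppose next that $\nu<1/2$. Let $j$ be the largest index in $\{1,\dots,J\}$ with $20\tau_j\le u$, and let $j=0$ if there is none. Then $u<20\tau_{j+1}$. The number $s=uv_j/20$ satisfies $s\le a_{j+1}$, and $s\ge a_j$ if $j\ge1$. Thus $m_j(s)=s^\nu$, and (5.4) gives

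$$|W_j|^2\ge K^2Q^2s^{2\nu}\ge\frac{K^2}{20}Q^2v_j^{2\nu}\tau_{j+1}^{2\nu-1}u=\frac{K^2\vartheta^\nu}{20}\,\ell_j^{\gamma\nu}\ell_{j+1}^{2\nu-1}\,u\ge\frac{K^2\vartheta^\nu}{40}u.$$

In the last step, $\ell_j^{\gamma\nu}\ell_{j+1}^{2\nu-1}$ equals one for $j\ge1$, and $2^{2\nu-1}$ for $j=0$.

In both cases a sufficiently large $K$ makes the addition exceed $3u$. By (5.3), $t=\alpha$ is the unique minimizer.

Finally, choose $\alpha$ so that $Q=(\kappa/2)^\nu/(8C_0)$, and apply Lemma 3 with $N=\lfloor1/(2\alpha)\rfloor$. Since $1/\alpha=Q^{2/(3\nu-1)}$, the theorem follows. □

## 6. An Example with Exponent 1/3

The bounds above deteriorate without limit as $\nu$ decreases to $1/3$. At that exponent the method can fail to converge. Consider

$$f(x,y)=\tfrac12\big((x-1)^2+y^2\big)+3\big(x_+^{3/2}-y\big)_+^{4/3}+3y_+^{4/3}.$$

**Theorem 4.** The function $f$ is strongly convex, and $F=\nabla f$ is locally Hölder continuous with exponent $1/3$. From every initial point in $(-1,-3/4)\times(1,2)$, Algorithm 1 reaches the origin in two iterations and stays there, although $\|F(0,0)\|=1$.

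**Proof:** The last two terms of $f$ are convex. With $s=(x_+^{3/2}-y)_+^{1/3}$,

$$F(x,y)=\big(x-1+6s\,x_+^{1/2},\ \ y-4s+4y_+^{1/3}\big),$$

which is locally $1/3$-Hölder.

The first search line meets the $x$-axis at the step length $\bar\alpha=y/(y+4y^{1/3})<1/3$. The point of intersection is $(1-X,0)$, where

$$X=(1-\bar\alpha)(1-x)\in(7/6,2).$$

Its residual is $X$. Earlier points on the line have $|F_1|>X$.

A later point has second coordinate $-\xi<0$ and first coordinate at most $1-X+\xi$. If $\xi\ge1/8$, then $|F_2|\ge4\xi^{1/3}\ge2>X$. If $\xi<1/8$, the first coordinate is negative and

$$\|F\|^2\ge(X-\xi)^2+16\xi^{2/3}>X^2.$$

Hence the first iterate is $(1-X,0)$.

The next search line is the $x$-axis. On it, $\|F\|^2$ equals $(1-x)^2$ for $x\le0$, and $1+2x+49x^2$ for $x\ge0$. The unique minimizer is the origin. Since $F(0,0)=(-1,0)$, all later searches use the same line. □

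## 7. Conclusion

The convergence theorem of [10] extends to strongly monotone mappings with any local Hölder exponent above $1/3$, and it does not extend to exponent $1/3$. For $1/3<\nu<1$ and sufficiently large $H/\beta$ and $H/\varepsilon$, we have determined the worst-case number of iterations up to constant factors, both for general mappings and for gradients.

These results concern global minimization along the search line. They do not cover the constrained algorithm of [10], and the examples are not traffic networks. We do not know whether the symmetric bound for $\nu<1/2$ is attained in a fixed dimension.

## REFERENCES

[1] Axelsson, O. and Chronopoulos, A.T.: On Nonlinear Generalized Conjugate Gradient Methods. *Numerische Mathematik*, Vol. 69 (1994), 1-15.

[2] Burachik, R.S. and Svaiter, B.F.: ε-Enlargements of Maximal Monotone Operators in Banach Spaces. *Set-Valued Analysis*, Vol. 7 (1999), 117-132.

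[3] Chen, X., Kelley, C.T. and Wang, L.: A New Complexity Result for Strongly Convex Optimization with Locally α-Hölder Continuous Gradients. arXiv:2505.03506, 2025.

[4] Chen, X., Kelley, C.T. and Wang, L.: Complexity of Projected Gradient Methods for Strongly Convex Optimization with Hölder Continuous Gradient Terms. arXiv:2602.07961, 2026.

[5] Chronopoulos, A.T.: Nonlinear CG-like Iterative Methods. *Journal of Computational and Applied Mathematics*, Vol. 40 (1992), 73-89.

[6] de Klerk, E., Glineur, F. and Taylor, A.B.: On the Worst-Case Complexity of the Gradient Method with Exact Line Search for Smooth Strongly Convex Functions. *Optimization Letters*, Vol. 11 (2017), 1185-1199.

[7] Eisenstat, S.C., Elman, H.C. and Schultz, M.H.: Variational Iterative Methods for Nonsymmetric Systems of Linear Equations. *SIAM Journal on Numerical Analysis*, Vol. 20 (1983), 345-357.

[8] Hammond, J.H. and Magnanti, T.L.: Generalized Descent Methods for Asymmetric Systems of Equations. *Mathematics of Operations Research*, Vol. 12 (1987), 678-699.

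[9] Hoang, N.S.: Dynamical Systems Method for Solving Nonlinear Equations with Locally Hölder Continuous Monotone Operators. arXiv:1002.4162, 2010.

[10] Itoh, T., Fukushima, M. and Ibaraki, T.: An Iterative Method for Variational Inequalities with Application to Traffic Equilibrium Problems. *Journal of the Operations Research Society of Japan*, Vol. 31, No. 1 (1988).

[11] Krasnosel'skii, M.A. and Krein, S.G.: An Iteration Process with Minimal Residuals (in Russian). *Matematicheskii Sbornik*, Vol. 31 (1952), 315-334.

[12] Nesterov, Yu.: Universal Gradient Methods for Convex Optimization Problems. *Mathematical Programming*, Vol. 152 (2015), 381-404.

[13] Powell, M.J.D.: On Search Directions for Minimization Algorithms. *Mathematical Programming*, Vol. 4 (1973), 193-201.
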